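# Distilling EMaQ into Its Own Proposal: The Worst-Case Error Decays as $\gamma^{\log^* k}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected-Max Q-Learning (EMaQ) backs up the best of $N$ actions drawn from a proposal, and its guarantees require $N$ to be large enough. A natural way to keep $N$ small is to distill the best-of-$N$ policy into the proposal and repeat. In a bandit, $k$ such rounds are worth $N^k$ samples. We determine what they are worth in tabular MDPs, when each round is computed exactly and the distilled policy replaces the proposal outright.

Let the discount be $\gamma\ge 1/2$, and let the initial proposal give optimal actions mass at least $p$, where $p\le 1/2$. We show that the worst-case error after $k$ rounds is the worst-case error after one round times $\gamma^{\ell(k)}$, where $\ell(k)=\log^*k+O_{N,p}(1)$. This holds up to a universally bounded factor that tends to $1$ as $\gamma\to1$. Halving EMaQ's worst-case error therefore takes a tower of exponentials of height proportional to $H=1/(1-\gamma)$. For fixed $N$, with $S$ states, two actions and a uniform initial proposal, constant accuracy can require a tower of height $\min\{2^S,H\}^{\Omega(1)}$. In contrast, mixing a suitably small amount of the initial proposal back in gives accuracy $\epsilon$ in $H\cdot\mathrm{polylog}(H/p\epsilon)$ rounds, even for $N=2$.

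## 1 Introduction

Many reinforcement learning methods improve a policy by sampling a few actions and keeping the one with the highest estimated value. Ghasemipour, Schuurmans and Gu (2021) analyze this procedure through the EMaQ operator. Suppose that values lie in $[0,1]$ and that the proposal $\mu$ gives optimal actions mass at least $p$. Their sub-optimality bound is then of order $H(1-p)^N$, so it asks for about $p^{-1}\log(H/\epsilon)$ samples in every backup. They identify the cost of sampling as a practical drawback.

Can the bound be improved by learning the proposal? Following Van de Wiele et al. (2020), they tried distilling the selected actions into a second proposal, which they mixed with $\mu$. The experiment was inconclusive (their Appendix D). In a bandit the case for distillation is strong, and no mixing is needed. The best of $N$ draws from a best-of-$N$ policy is a best-of-$N^2$ draw, so the error falls doubly exponentially in the number of rounds.

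We show that without mixing, almost none of this gain survives in the worst case over MDPs. The iteration improves monotonically and converges to the optimum, but its worst-case error falls as $\gamma^{\log^*k}$. Here $\log^*k$ is the number of times one must take $\log_2$ to bring $k$ down to at most $1$. Our upper and lower bounds match uniformly in $N$, $p$ and $k$, including the leading constant as $\gamma\to1$. The hard instance is a deterministic chain with two actions. A second construction shows that $O(\log H)$ states already force a tower of height $H^{\Omega(1)}$.

Finally, we prove that mixing in $\mu$ with a small weight reduces the number of rounds to nearly linear in $H$. The mixture, which may look like an implementation detail, thus separates polynomial from non-elementary worst-case convergence time.

## 2 Background

We consider finite MDPs with discount $\gamma\in[1/2,1)$ and horizon $H=1/(1-\gamma)$. Rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$. We write $V^\pi,Q^\pi$ for the value functions of a policy $\pi$, and $V^*$ for the optimal value. A proposal $\mu$ has *coverage* $p\in(0,1/2]$ if at every state it gives the set of optimal actions mass at least $p$.

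**Expected-Max Q-Learning.** The EMaQ operator is
$$\mathcal T^N_\mu Q(s,a)=r(s,a)+\gamma\,\mathbb E_{s'}\,\mathbb E_{a_1,\dots,a_N\sim\mu(\cdot|s')}\Big[\max_i Q(s',a_i)\Big].$$
We use three facts from Ghasemipour et al. (2021, Theorems 3.1–3.4).

- The operator has a unique fixed point $Q^N_\mu$.
- This fixed point is the Q-function of the policy $\pi^N_\mu$ that draws $N$ actions from $\mu$ and takes one maximizing $Q^N_\mu$.
- $Q^N_\mu\ge Q^1_\mu=Q^\mu$. They state this on the support of $\mu$, and the Bellman equation extends it to all actions.

## 3 Self-Distilled EMaQ

### 3.1 The Iteration

Fix $N\ge2$ and let $\mu_0=\mu$. *Round* $k\ge1$ solves EMaQ and makes the resulting policy the next proposal:
$$Q_k=Q^N_{\mu_{k-1}},\qquad \mu_k=\pi^N_{\mu_{k-1}}.$$
Ties may be broken arbitrarily. Put $Q_0=Q^\mu$, $V_k=V^{\mu_k}$ and $\mathrm{err}(k)=\|V^*-V_k\|_\infty$. By the facts above, $Q_k=Q^{\mu_k}$, and both $Q_k$ and $V_k$ are nondecreasing in $k$.

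Let a set of actions at some state have mass $x$ before round $k$ and mass $x'$ after it. Then
$$x^N\le x'\le Nx.\tag{1}$$
Moreover, $x'=x^N$ if $Q_k$ ranks every action in the set strictly below every action outside it.

### 3.2 The Worst-Case Error in the Tabular MDP Setting

We first show that any action's value is eventually matched. The remaining proofs are in Appendix A.

**Lemma 3.1.** *Let $\mu(\mathcal B|s)\ge p$ and $v=\min_{a\in\mathcal B}Q_k(s,a)$. Then for all $k'\ge k$,*
$$V_{k'}(s)\ge v-\exp\big(-p^{N^k}N^{k'-k}\big).$$

*Proof.* For $j\ge k$, the sets $\mathcal L_j=\{a:Q_j(s,a)<v\}$ shrink with $j$ and are disjoint from $\mathcal B$. By (1), $\mu_k(\mathcal L_k|s)\le1-p^{N^k}$. For $j>k$ we have $\mu_j(\mathcal L_j|s)=\mu_{j-1}(\mathcal L_j|s)^N\le\mu_{j-1}(\mathcal L_{j-1}|s)^N$. Finally, $V_{k'}(s)\ge v-\mu_{k'}(\mathcal L_{k'}|s)$. ∎

The lemma allows a wait that is exponential in the time already elapsed. Our main theorem shows that such a wait can occur at every step of the horizon.

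Let $\mathcal E(k)$ be the supremum of $\mathrm{err}(k)$ over all finite MDPs with discount $\gamma$ and all proposals with coverage $p$. Define
$$q=(1-p)^N,\qquad \varepsilon_N=\frac{q}{1-\gamma+\gamma q},$$
$$\tau_0=\lceil N/p\rceil,\qquad\tau_{j+1}=N^{\tau_j},\qquad \ell(k)=\min\{j\ge0:\tau_j\ge k\}.$$
Thus $\ell(k)=\log^*k+O_{N,p}(1)$.

**Theorem 3.2.** *Let $N\ge2$, $p\le1/2$, $\gamma\ge1/2$ and $h=\lceil\log_2H\rceil+3$. Then $\mathcal E(1)=\varepsilon_N$, and for every $k\ge1$,*
$$\varepsilon_N\,\gamma^{\ell(k)+15h}\ \le\ \mathcal E(k)\ \le\ \varepsilon_N\,\gamma^{\ell(k)-h}.$$
*Hence $\mathcal E(k)=\varepsilon_N\gamma^{\ell(k)}e^{O(\log H/H)}$, with a universal implied constant. The lower bound holds already for deterministic MDPs with two actions.*

For example, let $\gamma=0.999$. Whatever $N$ and $p$ are, halving the worst-case error of plain EMaQ takes more than $\tau_{497}$ rounds.

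### 3.3 MDPs with Few States

The chain behind Theorem 3.2 uses a new state for each level of the tower. With stochastic transitions, states can be reused exponentially often. Let $K(S,H)$ be the worst-case number of rounds needed to reach $\mathrm{err}\le1/100$, over two-action MDPs with at most $S$ states, horizon $H$ and uniform $\mu$.

**Theorem 3.3.** *For every $N\ge2$ there are $c,C>0$ such that for all $S,H\ge C$,*
$$\min\{2^S,H\}^{c}\ \le\ \log^*K(S,H)\ \le\ \min\{2^S+\log^*(SH),\ 5H\}+C.$$

Ghasemipour et al. propose measuring a problem's difficulty by the decay in $M$ of $\Delta(s,M)$, the gap between the largest optimal action value and the expected maximum over $M$ samples. By that measure these instances are easy. They have $\Delta(s,M)\le2^{-M}$, and one round with $\lceil\log_2(100H)\rceil$ samples reaches error $1/100$. The difficulty is created by distillation.

### 3.4 Intuition and the Role of the Base Proposal

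The two sides of (1) are unbalanced. An action that loses for $t$ rounds has its mass raised to the power $N^t$. Once it starts winning, its mass grows by a factor of at most $N$ per round, so recovery takes on the order of $N^t$ rounds. Meanwhile the action that leads to this state keeps losing, and it then needs exponentially longer to recover in turn.

A floor on the proposal breaks this chain. The *mixed* iteration with weight $\alpha$ is $\mu_k=\pi^N_{(1-\alpha)\mu_{k-1}+\alpha\mu}$.

**Theorem 3.4.** *There are universal $c,C>0$ with the following property. Let $N\ge2$ and $\epsilon\in(0,1)$, let $\mu$ have coverage $p$, and set $\alpha=c\,p\,\epsilon^2/H^4$. The mixed iteration has $\mathrm{err}(k)\le\epsilon$ for all*
$$k\ge C\,H\log\frac2\epsilon\,\log\frac{H}{p\epsilon}.$$

## 4 Related Work

**Sampled Maximization.** EMaQ grew out of BCQ (Fujimoto et al., 2019). Van de Wiele et al. (2020) and Neumann et al. (2023) train proposals on their own highest-valued samples. Bhandari et al. (2026) give conditions under which one application of best-of-$N$ selection at every step improves a policy. We are not aware of a published worst-case rate for repeated best-of-$N$ distillation in MDPs.

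**Iterated Best-of-$N$ Distillation.** Sessa et al. (2024) use iterated distillation to align language models, motivated by the $N^k$ identity. Yang et al. (2024) characterize its limit points in contextual bandits, with and without a geometric mixture with the reference policy. In that setting the ranking of actions never changes. Our lower bounds come entirely from rankings that change as later decisions improve.

**Lower Bounds for Policy Optimization.** The closest published lower bound is that of Li et al. (2021). They show that softmax policy gradient can need $S^{2^{\Omega(H)}}$ iterations when $S$ is at least a polynomial in $H$. We take from them the idea of a chain along which delays compound. Each of their links raises the delay to a constant power, whereas each of ours exponentiates it. In contrast, repeatedly reweighting a policy by an exponential of its Q-function converges in polynomially many iterations (Agarwal et al., 2021).

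**Counters for Policy Iteration.** Friedmann (2009) and Fearnley (2010) proved exponential lower bounds for policy iteration using binary counters. Zhong and Ye (2026) recently obtained such bounds for deterministic MDPs. The deceleration lanes of Friedmann and Fearnley, and Fearnley's nearly closed cycles that hide a large gain, underlie the gadgets in Appendix A.4. Our counter must also handle stochastic policies, switching times known only approximately, and a uniform start.

## 5 Conclusion

Replacing EMaQ's proposal by its own best-of-$N$ policy improves the worst-case error by one factor of $\gamma$ for each exponentiation of the number of rounds. At long horizons, no feasible number of rounds appreciably improves the original guarantee. A small admixture of the base proposal removes the obstruction. These are worst-case results for exact tabular computation, and they do not address function approximation or a constant mixing weight.

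## A Proofs

In our constructions the two actions are *go* and *stop*. An action *wins* in round $k$ if it has the strictly larger $Q_k$-value. Probabilities and values "in round $k$" are those of $\mu_k$. We write $x_i(k)$ for the probability of go at state $i$.

### A.1 Compounding Delays

**Lemma A.1.** *Consider two-action states numbered $1,2,\dots$. Let $y_1\ge1$ be an integer and let $y_{i+1}=N^{y_i}$. Suppose that*

*(a) $x_i(t)\le N^{-2y_1}$ for all $i$, and*

*(b) in any round $k>t$ with $x_i(k)\le N^{-y_i}$, stop wins at all states after $i$.*

*Then for each $i$, in rounds $t<k\le t+y_i$, we have $x_i(k)\le N^{-y_1}$ and stop wins at all states after $i$.*

*Proof.* For $i=1$, inequality (1) gives $x_1(k)\le N^{k-t-2y_1}\le N^{-y_1}$, and (b) applies. Assume the claim for $i$. Through round $t+y_i$, stop wins at $i+1$ and all later states. So $x_{i+1}$ decreases to at most $N^{-2y_1N^{y_i}}\le N^{-2y_{i+1}}$. By (1), it is at most $N^{-y_{i+1}}$ for the next $y_{i+1}$ rounds, and (b) applies in those rounds. ∎

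### A.2 Upper Bound in Theorem 3.2

**One round.** With probability at least $1-q$, some sample is optimal, and its $Q_1$-value is at least $V^*(s)-\gamma\,\mathrm{err}(1)$. Hence $\mathrm{err}(1)\le q+(1-q)\gamma\,\mathrm{err}(1)$, which gives $\mathrm{err}(1)\le\varepsilon_N$.

**Many rounds.** Let $k_0=1$ and $k_j=2\tau_0N^{k_{j-1}}$. Since $\log_N(1/p)\le\tau_0/2$, both $k_{j-1}$ and $N^{k_{j-1}}\log_N(1/p)$ are at most $k_j/4$. Lemma 3.1, applied to the optimal actions, gives
$$\mathrm{err}(k_j)\le\gamma\,\mathrm{err}(k_{j-1})+\exp(-N^{k_j/2})\le\gamma\,\mathrm{err}(k_{j-1})+4^{-j}\varepsilon_N.$$
The last step uses $N^{k_j/2}\ge N^{j+7}\ge N+2j$ and $\varepsilon_N\ge q\ge2^{-N}$.

Start the recursion at $i=h-3$, where $\mathrm{err}(k_i)\le\varepsilon_N$. As $\gamma\ge1/2$ and $1+4^{-i}\le1/\gamma$, for $j\ge i$ we get
$$\mathrm{err}(k_j)\le\varepsilon_N\gamma^{j-i}\Big(1+\sum_{d\ge1}2^d4^{-i-d}\Big)\le\varepsilon_N\gamma^{j-i-1}.$$
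Also $2k_j\le\tau_{j+1}$ by induction, because $4\tau_0\le N^{\tau_1/2}$. If $\ell(k)\ge h$, then $k>\tau_{\ell(k)-1}\ge k_{\ell(k)-2}$, and so $\mathrm{err}(k)\le\varepsilon_N\gamma^{\ell(k)-h}$. If $\ell(k)<h$, the same bound follows from $\mathrm{err}(k)\le\varepsilon_N$. ∎

### A.3 Lower Bound in Theorem 3.2

**The MDP.** Let $L=14h+\ell(k)+2$, $\theta_i=2^{-h-i/2}$ and $\sigma_i=\theta_1+\dots+\theta_i$. Note that $\sigma_i\le1/H$.

The decision states are $0,\dots,L$, and at each of them $\mu$ chooses go with probability $p$. Go earns $1-\gamma$ and moves from $i$ to $\max\{i-1,0\}$. Stop leads to an absorbing state, with rewards chosen so that its total return is $0$ at state $0$ and $1-\varepsilon_N\gamma^i(1-\sigma_i)$ at state $i\ge1$. Go is optimal, and $V^*=1$ at all decision states.

At state $0$ go always wins, so $V_1(0)=(1-q)(1-\gamma+\gamma V_1(0))$. This gives $V_1(0)=1-\varepsilon_N$, and with A.2 it proves $\mathcal E(1)=\varepsilon_N$.

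In each round, define $g_i$ by writing the value of state $i$ as $1-\varepsilon_N\gamma^i(1-\sigma_i-g_i)$. For $i\ge1$, the Bellman equations give
$$g_i=x_i(g_{i-1}-\theta_i),\qquad\text{stop wins at }i\iff g_{i-1}<\theta_i.$$
Since $g_0\le1$, we have $g_i\le x_1\cdots x_i$. If stop wins at $i$, then $g_i\le0$, so stop wins at all later states.

**The first rounds.** We find numbers $m_t\le6h+4t$ such that stop wins in rounds $1,\dots,t$ at all $i\ge m_t$. In round $1$ we have $g_0=0$, so take $m_1=1$.

Given $m_t$, every $i\ge m_t$ has $x_i(t+1)\le Np^{N^t}\le2^{-2^{t-1}}$. Thus stop wins at $i$ in round $t+1$ whenever $2^{t-1}(i-m_t)>h+i/2$. This condition is equivalent to
$$(i+2h)(1-2^{-t})>m_t+2h.$$
So we may take $m_{t+1}+2h\le(m_t+2h)/(1-2^{-t})+1$. Since $\prod_{t\ge1}(1-2^{-t})>1/4$, it follows that $m_t+2h\le4(2h+t)$, as required.

**The tower.** Apply Lemma A.1 to the states $14h,14h+1,\dots,L$, with $t=2h$ and
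$$y_1=\big\lfloor\tfrac12N^{2h}\log_N(1/p)\big\rfloor\ge N^{2h-2}\log_2(1/p).$$
Condition (a) holds because these states have $x_i(2h)=p^{N^{2h}}$. As $h\ge4$, we have $y_j\ge8h+j$. Hence $N^{-y_j}<\theta_{14h+j}$, which gives (b).

Also $y_2\ge N^2/p\ge\tau_0$, so $y_{\ell(k)+2}\ge k$. Therefore stop wins at $L$ in all rounds up to $k$, and
$$\mathrm{err}(k)\ge\varepsilon_N\gamma^L(1-\sigma_L)\ge\varepsilon_N\gamma^{L+1}\ge\varepsilon_N\gamma^{\ell(k)+15h}.\qquad∎$$

### A.4 Lower Bound in Theorem 3.3

Fix $N$. For large $n$ and any $H\ge2^{C_1n}$, we build an MDP with $50n+37$ states whose error is at least $1/80$ in a round $k$ with $\log^*k\ge2^n$. Taking $n$ to be a small multiple of $\min\{S,\log H\}$ proves the bound. The MDP is a binary counter in which each increment exponentiates the elapsed time.

**Parameters.** Let
$$\xi=2^{-C_0n},\qquad\delta=\xi^2,\qquad\eta=\xi^3,\qquad\theta=\xi^5,\qquad\kappa=\xi^6.$$
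Write $O^*(z)$ for a quantity of size at most $2^{O(n)}z$, where the implied constant does not depend on $C_0$. Write $\approx$ for equality up to $O^*(\xi)$. We choose $C_0$ so large that all $O^*(\xi)$ terms below tend to $0$ with $n$. Each approximation is derived afresh in each round from exact conditions on the probabilities, so errors do not accumulate over time.

**Forms and signals.** A *form* is an affine function of the state values with nonnegative coefficients. A *signal* is a difference $F=F^+-F^-$ of two forms. Linear combinations of signals are decomposed term by term.

We specify each action's Q-value as a form $f=f_0+\sum_{s'}f_{s'}V(s')$. Suppose there are weights $w_s>0$ with $f(w)\le\gamma w_s$ for each form $f$ at $s$. Give the action zero reward and let it move

- to $s'$ with probability $f_{s'}w_{s'}/(\gamma w_s)$,
- to an absorbing state of value $1$ with probability $f_0/(\gamma w_s)$,
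- to an absorbing state of value $0$ otherwise.

The values in this MDP, multiplied by $w_s$ at each state $s$, obey the specified equations. We work with these scaled values, which lie in $[0,w_s]$. The weights given below are $O^*(1)$, so all our signals are $O^*(1)$.

**Epochs.** Let $y=\lceil\log_N(1/\kappa)\rceil$, and let $t_0$ be least with $2^{-N^{t_0}}\le N^{-2y}$. Then $N^{t_0}=\Theta(n)$. Put $t_e=4N^{t_{e-1}}$. Epoch $0$ consists of rounds $1,\dots,t_0$, and epoch $e\ge1$ of rounds $t_{e-1}+1,\dots,t_e$.

**(E)** *If an action wins throughout epoch $e$, the other action has mass at most $N^{-2\max\{y,2t_e\}}\le\kappa$ in round $t_e$.*

For $e=0$, this follows from the uniform start and $y\ge2t_0$. For $e\ge1$, the winner starts with mass at least $2^{-N^{t_{e-1}}}$ by (1). The loser therefore ends with mass at most $\exp(-N^{t_e/2})\le N^{-4t_e}$, and $t_e\ge y$.

#### Relays

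A *relay* of length $m$ has an exit form $X\ge1$, a target form $Z$, and states $1,\dots,m$ with values $v_i$. At state $i$, stop has form $X$ and go has form $(1-\theta)v_{i-1}$, where $v_0=Z$. Put $D=Z-X$ and $\rho=x_1\cdots x_m$.

By induction, $v_i-X$ lies between $x_1\cdots x_iD-O^*(\theta)$ and $x_1\cdots x_iD$. So the relay's *value* is $v_m=X+\rho D+O^*(\theta)$, and at state $i$,
$$x_1\cdots x_{i-1}D-O^*(\theta)\ \le\ \text{go}-\text{stop}\ \le\ (1-\theta)x_1\cdots x_{i-1}D-\theta.\tag{2}$$
The relay is *off* if $x_m\le\kappa$, and *on* if every $x_i\ge1-\kappa$.

**(R0)** *If $D\le0$, stop wins at all its states. If $\rho D\ge\xi^4$, go wins at all its states.*

This is immediate from (2). In particular, an off relay stays off while $D\le0$. An on relay stays on while $D\ge1/2$, because (1) keeps $\rho\ge1/2$ in the next round.

**(R1)** *If $D\le0$ throughout epoch $e$, the relay is off in epochs $e+1,\dots,e+m-1$, whatever $D$ does in those epochs.*

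Apply Lemma A.1 with $t=t_e$ and $y_1=\max\{y,2t_e\}$. Its conditions follow from (E) and (2), and $y_m\ge2t_{e+m-1}$ by induction.

**(R2)** *If $D\ge\xi^4$ from the start of epoch $e$, the relay is on from the last round of epoch $e+m-1$, for as long as $D\ge\xi^4$ persists.*

By (2), (E) and induction on $i$, go wins at state $i$ from epoch $e+i-1$ onward.

#### Latches

A *latch* has a control signal $F$ and a clock signal $P$. Put $B=1+F^-$. The latch consists of two relays, with values $V_{\mathsf b}$ and $V_{\mathsf c}$:

| Relay | Length | Exit | Target |
|---|---|---|---|
| $\mathsf b$ | 11 | $B+\delta P^+$ | $(1-\eta)V_{\mathsf c}+\eta(1+F^++\delta P^+)$ |
| $\mathsf c$ | 5 | $B+\delta P^-$ | $V_{\mathsf b}$ |

Its output is the signal $u=V_{\mathsf b}-B$. The relay equations give
$$D_{\mathsf c}=\rho_{\mathsf b}D_{\mathsf b}+\delta P+O^*(\theta),\qquad D_{\mathsf b}=(1-\eta)(\rho_{\mathsf c}D_{\mathsf c}-\delta P)+\eta F+O^*(\theta).\tag{3}$$
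Let $R=1-(1-\eta)\rho_{\mathsf b}\rho_{\mathsf c}\in[\eta,1]$. Solving (3) yields
$$RD_{\mathsf b}=\eta F-(1-\eta)(1-\rho_{\mathsf c})\delta P+O^*(\theta),\tag{4}$$
$$RD_{\mathsf c}=\rho_{\mathsf b}\eta F+\big(1-(1-\eta)\rho_{\mathsf b}\big)\delta P+O^*(\theta).\tag{5}$$
Define the *level* $\lambda=\eta\rho_{\mathsf b}/R\in[0,1]$, which is nondecreasing in $\rho_{\mathsf b}$ and $\rho_{\mathsf c}$. Since $1-\rho_{\mathsf c}\le R$ and $\theta/\eta=\delta$,
$$u,\quad D_{\mathsf c}\quad\text{and}\quad\rho_{\mathsf b}D_{\mathsf b}\quad\text{all equal}\quad\lambda F+O^*(\delta).\tag{6}$$
If either relay is off, then $\lambda<\xi$. If both are on, then $\lambda\approx1$.

**(L1) Holding.** *If $\lambda\ge\xi$ in round $k-1$ and $F\ge1/2$ in round $k$, then go wins at all states of the latch in round $k$. In particular, $\lambda$ does not decrease.*

In round $k-1$ we have $R\le\xi^2$. By (1), in round $k$ we have $R\le N\xi^2$, hence $\rho_{\mathsf b}\ge1/2$ and $\lambda\ge\xi/(2N)$. By (6) and (3), both $\rho_{\mathsf b}D_{\mathsf b}$ and $\rho_{\mathsf c}D_{\mathsf c}$ are at least $\xi/(8N)$. Apply (R0).

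**(L2) Clearing.** *If $F\le-1/2$ in epochs $e,\dots,e'$, then $\lambda<\xi$ in epochs $e+1,\dots,e'$.*

Suppose $\lambda\ge\xi$ in a round $k$ of the latter epochs. By (6) and (R0), stop wins throughout the latch in round $k$, so $\lambda\ge\xi$ in round $k-1$ too. Continuing backward, stop has won since the start of epoch $e$. By (E), $\mathsf b$ is off in round $k$, a contradiction.

**(L3) Restarting.** *Suppose that throughout epoch $e$ we have $P\le-1/4$, and either $\mathsf b$ is off or $F\le-1/2$. Then $\mathsf c$ is off in epochs $e+1,\dots,e+4$. If also $P\ge1/4$ in epoch $e+4$, then $\mathsf b$ is off in epochs $e+5,\dots,e+14$.*

Equation (5) gives $D_{\mathsf c}<0$ in epoch $e$, and (R1) gives the first claim. Equation (4) then gives $D_{\mathsf b}<0$ in epoch $e+4$, and (R1) gives the second.

**(L4) Firing.** *If $F\ge1/2$ and $P\ge1/4$ in epochs $e,\dots,e+15$, then $\lambda\ge\xi$ at the end of epoch $e+15$.*

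Equation (5) gives $D_{\mathsf c}\ge\eta/4$, so by (R2), $\mathsf c$ is on from epoch $e+5$. Equation (4) then gives $D_{\mathsf b}\ge\eta/4$, and (R2) applies to $\mathsf b$.

#### The counter

Bits $1,\dots,n$ are latches, with outputs $u_i$ and levels $\lambda_i$.

Bit $n+1$ is a single *starter* state, whose value is $u_{n+1}=\lambda_{n+1}$. Its stop form is $0$ and its go form is $\zeta+(1-\zeta)u_{n+1}$, where $\zeta=\xi2^{-N^{t_0}}$. Go always wins there, so in round $k$,
$$u_{n+1}=\frac{x\zeta}{1-x+x\zeta},\qquad x=1-2^{-N^k}.$$
Thus $u_{n+1}<\xi$ in epoch $0$, and $u_{n+1}\ge1-\xi$ from round $t_1$ onward.

Each bit $j\le n+1$ has three *echoes*. These are relays of lengths $m=6,12,16$, with exit $2+2u_j^-$ and target $1+2u_j^+$, so that $D=2u_j-1$. Let $u_j^{(m)}$ be an echo's value minus its exit. Define the pulses
$$\phi_j=u_j-u_j^{(6)},\qquad\psi_j=u_j^{(12)}-u_j^{(16)}.$$
The control and clock of latch $i$ are
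$$F_i=1-G_i,\qquad\text{where } G_{n+1}=0\text{ and }G_i=7G_{i+1}+2\phi_{i+1},$$
$$P_i=n+\tfrac12-\sum_{l<i}(1-u_l)-n\sum_{j=1}^{n+1}(2\phi_j+\psi_j).$$
These definitions are not circular. Controls, outputs and echoes are defined from the top bit down, and the clocks are defined afterward. With the two absorbing states, there are $50n+37$ states.

Give the states of bit $i$ weight $w_i=2\cdot20^{n+1-i}$, and give its echoes weight $4w_i$. Evaluated at these weights,
$$u_i^\pm\le w_i,\qquad\phi_i^\pm\le5w_i,\qquad G_i^\pm\le\tfrac{10}{13}w_i,\qquad\delta P_i^\pm\le1.$$
The first three bounds follow by descending induction on $i$. Every stop form is thus at most its state's weight minus $1$. Every go form is at most $1-\theta$ times that weight, or $1-\zeta/2$ times it for the starter. So the MDP exists whenever $H\ge2^{C_1n}$, for a suitable $C_1$.

Call a bit *clear* if $\lambda<\xi$ and its echoes are off. Call it *set* if its two relays and its echoes are on. For the starter, the condition on the two relays is replaced by $u_{n+1}\ge1-\xi$.

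**Persistence.** A clear bit has $u,\phi,\psi\approx0$. By (R0), it stays clear for as long as $\lambda<\xi$.

Now suppose that all bits above $i$ are set or clear, and that the clear ones keep $\lambda<\xi$. Then the set ones stay set, with $u\approx1$ and $\phi,\psi\approx0$, and $G_i\approx0$. To see this in a given round, descend from the top bit. A set bit $l$ with $G_l\approx0$ stays set by (L1) and (R0), and it has $u_l\approx1-G_l$ and $\phi_l\approx G_l$. Thus $|G_{l-1}|\le9|G_l|+O^*(\xi)$, and the total factor $9^n$ is absorbed in $O^*$.

**Increments.** Say that bit $j$ *triggers* in round $k$ of epoch $e$ if the following hold.

1. $\lambda_j<\xi$ throughout epoch $e-1$, and $\lambda_j\ge\xi$ in round $k$.
2. In round $k$, every bit above $j$ is set or clear. Each clear one has $\mathsf b$ off from round $k$ through epoch $e+4$.

Nothing is assumed about the lower bits. The trigger's *word* records the bits above $j$ (set as $1$, clear as $0$), followed by a $1$ at position $j$ and zeros below it.

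**Lemma A.2.** *Let bit $j$ trigger in epoch $e$ with word $W$, and let $j'$ be the position of the lowest zero of $W$, assumed to exist. Then $j'$ triggers in one of the epochs $e+19,\dots,e+23$, with word $W+1$. Before that trigger, all zero bits of $W$ have $\lambda<\xi$ from epoch $e+3$ onward.*

*Proof.* Renumber the epochs so that $e=0$. For as long as the zero bits above $j$ keep $\lambda<\xi$, which they do at least through epoch $4$, persistence gives $G_j\approx0$. By (L1) and (E), or directly for the starter, $u_j\approx1$ from epoch $2$. The echo of $j$ of length $m$ is off through epoch $m-2$, by (R1) applied in epoch $-1$. It is on from epoch $m+2$, by (R2). Under the same proviso we therefore have, up to $O^*(\xi)$:

| Epochs | 2–4 | 8 | 9–13 | 14 | 15–17 | $\ge18$ |
|---|---|---|---|---|---|---|
| $\phi_j$ | 1 | 0 | 0 | 0 | 0 | 0 |
| $\psi_j$ | 0 | 0 | $\le1$ | 1 | $\le1$ | 0 |

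Bit $j$ is set from epoch $18$.

*The lower bits clear.* Suppose $j>1$. In epochs 2–4 we have $G_{j-1}\approx2$. If $G_i\ge3/2$, then (6) gives $|\phi_i|\le3|F_i|+1+O^*(\xi)\le3G_i$, and so $G_{i-1}\ge G_i$. Hence $F_i\le-1/2$ for all $i<j$. By (L2), these bits have $\lambda_i<\xi$ in epochs 3 and 4. By (R1), their echoes are off in epoch 4, so they are clear.

From epoch 4 onward, for as long as all zero bits of $W$ keep $\lambda<\xi$, persistence gives
$$P_i\approx n+\tfrac12-z_i-2n\phi_j-n\psi_j,\tag{7}$$
where $z_i\le n-1$ is the number of zeros of $W$ below position $i$.

*All zero bits restart.* By (7), $P_i\le-1/4$ in epoch 4. In that epoch the zero bits above $j$ have $\mathsf b$ off, and those below $j$ have $F_i\le-1/2$. By (L3), all of them have $\mathsf c$ off in epochs 5–8. So (7) holds in epoch 8, where it gives $P_i\ge1$. By (L3), they all have $\mathsf b$ off in epochs 9–18. Thus (7) holds through epoch 18.

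*All but the lowest restart again.* A zero bit $i\ne j'$ has $z_i\ge1$. By (7), $P_i\le-1/4$ in epoch 14 and $P_i\ge1$ in epoch 18. By (L3), its relay $\mathsf b$ stays off through epoch 28.

*The lowest zero fires.* We have $z_{j'}=0$. So in epochs 8–23, $F_{j'}\approx1$ and $P_{j'}\ge1/4$ for as long as $\lambda_{j'}<\xi$. By (L4), $\lambda_{j'}$ reaches $\xi$ by the end of epoch 23. We have shown that it does not do so in epochs 3–18. In the first round in which it does, persistence shows that the bits above $j'$ agree with $W$. The clear ones have $\mathsf b$ off through epoch $28\ge23+4$. Hence $j'$ triggers, with word $W+1$. ∎

The starter triggers in epoch $1$ with word $10\cdots0$. By Lemma A.2, bit $n$ triggers only after $2^{n-1}$ further increments, which take at least $19\cdot2^{n-1}$ epochs. The lemma and condition 2 keep $\lambda_n<\xi$ from epoch $4$ until then. Thus $u_n\approx0$ in round $t_{2^n}$, while $u_n\approx1$ in some later round.

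The value of bit $n$'s relay $\mathsf b$ is $B+u_n$, and the form $B$ is nondecreasing over rounds. So in round $t_{2^n}$ this value is at least $1/2$ below optimal. Dividing by $w_n=40$ gives $\mathrm{err}(t_{2^n})\ge1/80$. Since $\log^*t_{2^n}\ge2^n$, the lower bound follows. ∎

### A.5 Upper Bound in Theorem 3.3

The bound $5H+C$ follows from Theorem 3.2, since $\ln100<5$.

For the other bound, let $\epsilon=1/100$ and $\omega=\epsilon/(10SH^2)$. Call round $k$ *quiet* if $\|V_{k+1}-V_k\|_\infty\le\omega$. The sum $\Sigma_k=\sum_sV_k(s)$ is nondecreasing and at most $S$, so at most $S/\omega$ rounds are not quiet.

Consider a quiet round $k$ and a state $s$ whose actions have masses $x$ and $1-x$ and whose $Q_k$-values differ by $d\ge0$. Since $Q_{k+1}\ge Q_k$ and $N\ge2$,
$$x(1-x)d\le V_{k+1}(s)-V_k(s)\le\omega.$$
The deterministic policy $\pi$ that takes the likelier action at every state therefore has $|Q_k(s,\pi(s))-V_k(s)|\le2\omega$. Hence $\|V^\pi-V_k\|_\infty\le2\omega H$. So in a quiet round, $\Sigma_k$ is within $\epsilon/(5H)$ of one of at most $2^S$ fixed numbers.

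If $\mathrm{err}(k)>\epsilon$, then some action has $Q_k(s,a)>V_k(s)+\epsilon/H$. For $k\ge S/\omega$ and $k'\ge4N^k$, Lemma 3.1 with $\mathcal B=\{a\}$ gives $\Sigma_{k'}\ge\Sigma_k+\epsilon/(2H)$.

Choose quiet rounds with $S/\omega\le k_0\le3S/\omega$ and $4N^{k_j}\le k_{j+1}\le5N^{k_j}$. While the error exceeds $\epsilon$, no two of the sums $\Sigma_{k_j}$ can be near the same fixed number. Therefore $\mathrm{err}(k_{2^S})\le\epsilon$, and $\log^*k_{2^S}\le2^S+\log^*(SH)+O_N(1)$. ∎

### A.6 Proof of Theorem 3.4

Again write $V_k,Q_k$ for the value functions of $\mu_k$. Let $\nu_k=(1-\alpha)\mu_k+\alpha\mu$, and take $c$ small enough that $\alpha\le1/8$. One evaluation backup of $\nu_k$ lowers $V_k$ by at most $\alpha$. Hence
$$Q_{k+1}\ge Q^{\nu_k}\ge Q_k-\alpha H.$$

Fix $k$ and $s$, and put
$$\mathcal L_j=\{a:Q_{k+j}(s,a)<V^*(s)-\gamma\,\mathrm{err}(k)-j\alpha H\}.$$
These sets shrink with $j$ and contain no optimal action. So their masses $f_j=\mu_{k+j}(\mathcal L_j|s)$ satisfy
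$$f_j=\nu_{k+j-1}(\mathcal L_j|s)^N\le\big((1-\alpha)f_{j-1}+\alpha(1-p)\big)^2.$$
In particular, $1-f_1\ge\alpha p$. While $f_{j-1}\ge1/2$, we have $1-f_j\ge\frac54(1-f_{j-1})$. Once $f_{j-1}\le1/2$, we have $f_j\le f_{j-1}/2+\alpha$. Therefore $f_m\le3\alpha$ for some $m=O(\log(1/\alpha p))$ that does not depend on $k$ or $s$. It follows that
$$\mathrm{err}(k+m)\le\gamma\,\mathrm{err}(k)+4m\alpha H.$$

After $\lceil H\ln(2/\epsilon)\rceil$ such blocks, starting from any round, the error is at most $\epsilon/2+4m\alpha H^2$. With $z=p\epsilon/H^2$, the second term is $O\big(cz\log(1/cz)\big)\,\epsilon$. This is at most $\epsilon/2$ for a small enough universal $c$. ∎
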